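# Integrative Quantile Regression with Small Datasets: How Many Datasets Are Needed to Learn the Subgroup Effects?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Homogeneity; Integrative analysis; Minimax lower bound; Quantile regression; Sample complexity

## Abstract

Consider $K$ regression datasets of size $n$ in which each of $H$ heterogeneous covariates has at most $S$ distinct effects. When $n$ is small relative to $H/\log H$, the subgroup memberships cannot be recovered. We determine how many datasets are then needed to learn the effects of a given covariate to a small fixed accuracy. We assume independent, symmetric, bounded and continuous covariates, and bounded and separated effects. Each target effect must occur in a fixed fraction of the datasets, and the errors must have a bounded logarithmic moment and a regular density near zero.

If the errors are independent of the covariates, the required number is of order $(H/n)^{2S-1}$ for $2S\le n\le cH/\log H$, and a linear-time estimator attains it. If the errors are only required to have a conditional quantile equal to zero, the number is
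$$\exp\{H\log S-\tfrac n2\log H+o(H)\}$$
when $n\sim 2\gamma H/\log H$ with $0<\gamma<\log S$. It is at least exponential in $H$ for all smaller $n$. The exponential lower bound holds even for an effect shared by all datasets, and at least half of the exponent persists under bounded error variance.

## 1. Introduction

A main reason for analyzing datasets jointly is that each of them is too small to be analyzed alone. An effect shared by many hospitals or districts ought to be estimable from their combined records, even if other effects vary among them. This raises a basic question: to what extent can more datasets substitute for more observations in each dataset?

We study this question in the model of Zeng et al. (2025), which is the quantile counterpart of the model of Yang et al. (2019). For a fixed $\tau\in(0,1)$,
$$y_{ik}=\boldsymbol x_{ik}^{\intercal}\boldsymbol\beta_k+\varepsilon_{ik},\qquad P(\varepsilon_{ik}<0\mid\boldsymbol x_{ik})=\tau,\qquad i\le n,\ k\le K, \tag{1.1}$$
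where $\boldsymbol\beta_k\in\mathbb R^p$. We call the elements of $\Phi_j=\{\beta_{1j},\dots,\beta_{Kj}\}$ the *levels* of covariate $j$. Every covariate has at most $S$ levels, and at most $H$ covariates have more than one. Each covariate partitions the datasets in its own way, so about $SH$ numbers can generate $S^H$ different coefficient vectors.

The theory of fusion methods reaches the levels through the memberships (Ke et al., 2015; Tang and Song, 2016; Yang et al., 2019). In particular, Zeng et al. (2025) show that the oracle estimator, which knows the memberships, is a local minimizer of a doubly penalized check loss. Oracle results for grouped panels also rest on consistent classification (Bonhomme and Manresa, 2015; Gu and Volgushev, 2019). This route is closed for small datasets. With bounded coefficients and standard Gaussian errors, a dataset carries at most $(n/2)\log(1+CH)$ nats about its coefficient vector, whose entropy can be $H\log S$.

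Other methods avoid classifying each dataset. Algorithms for mixed regression can use small batches (Kong et al., 2020; Jain et al., 2023; Diakonikolas et al., 2025), but their sample sizes grow with the reciprocal of a component's weight, which here can be $S^H$. Moment methods recover discrete mixing laws and random coefficient distributions (Lindsay, 1989; Beran and Hall, 1992; Wu and Yang, 2020), but they need more than a quantile restriction. Rosen (2012) and Khan and Tamer (2026) study identification under quantile restrictions in short panels with a scalar individual effect. To our knowledge, the number of datasets required in (1.1) has not been determined.

We obtain three results under the conditions of Section 3, which include independent bounded covariates and separated levels.

First, when the errors are independent of the covariates, the required number of datasets is of order $(H/n)^{2S-1}$ for $2S\le n\le cH/\log H$. The error laws may be unknown, different across datasets and as heavy-tailed as the Cauchy law. The exponent $2S-1$ is familiar from Gaussian mixtures in strong noise (Wu and Yang, 2020; Balanov et al., 2026). Here, however, the noise is weak, and the unresolved heterogeneity is discrete with a known structure. The lower bound shows that exploiting this structure cannot improve the rate.

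Second, and this is the main result, under the conditional quantile restriction the boundary for consistent estimation is
$$\log K+\frac n2\log H=H\log S \tag{1.2}$$
up to $o(H)$, provided that $n/\log H\to\infty$ and $n$ stays a constant factor below $2H\log S/\log H$. On the exponential scale, one more observation per dataset is worth a factor $\sqrt H$ in the number of datasets. Below the boundary, no method is uniformly consistent, even for a coefficient known to be common to all datasets. Above it, the levels can be learned although the memberships still cannot.

Third, when the errors have bounded variance and all levels are frequent, the obstruction affects few covariates at a time. Polynomially many datasets give accuracy $\delta$ for all but $O(\delta^{-2})$ covariates. Guaranteeing that accuracy for one prescribed covariate still takes exponentially many.

Section 2 describes the estimators, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

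**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit, $E_k$ for expectation in dataset $k$, and $\operatorname{dist}$ for the Hausdorff distance. Constants $c,C>0$ may change from line to line and never depend on $H,K,n$ or $p$. The constant $\kappa$ is the one in Conditions C1–C3, and $\omega$ is the characteristic function of a single covariate. For real $Z_1,\dots,Z_K$, the clipped mean $\operatorname{ave}(Z;V,\varrho)$ is the average of their projections onto $[-2V/\varrho,2V/\varrho]$. The target is $\Phi_1$ unless stated otherwise.

## 2. Methodologies

### 2.1. A moment estimator for errors independent of the covariates

Put $t=1/(4\kappa^{3/2}\sqrt H)$. Take $2S$ disjoint folds of size $\lfloor n/(2S)\rfloor$ from each dataset. Let $A_{kl}$ and $B_{kl}$ be the averages of $e^{\mathrm ity}$ and $x_1e^{\mathrm ity}/(\mathrm it)$ over fold $l$ of dataset $k$, with both averages conjugated when $l>S$. Define
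$$Z_{k}^{(r)}=\operatorname{Re}\Big(\prod_{l\le r}B_{kl}\prod_{l>r}A_{kl}\Big),\qquad \widehat\mu_r=\operatorname{ave}(Z^{(r)};V,\varrho),\qquad 0\le r\le 2S-1. \tag{2.1}$$
For a target accuracy $\delta$, we use $V=C(H/n)^{2S-1}$ and $\varrho=c\delta$.

The $\widehat\mu_r$ estimate the moments of a positive measure supported on $\lambda(\Phi_1)$, where
$$\lambda(\beta)=-\frac{\omega'(t\beta)}{t\,\omega(t\beta)}.$$
The unknown error laws affect the weights of this measure but not its support.

We recover the support by Prony's method. Let $l\le S$ be the largest integer for which the matrix $\widehat{\mathbf M}_l=(\widehat\mu_{r+r'})_{0\le r,r'<l}$ has all eigenvalues at least $c_*$, a small constant. Solve $\widehat{\mathbf M}_l\boldsymbol c=-(\widehat\mu_l,\dots,\widehat\mu_{2l-1})^\intercal$ and take the real parts of the roots of $z^l+\sum_{r<l}c_rz^r$. Project them onto $\lambda([-\kappa,\kappa])$ and apply $\lambda^{-1}$. If no such $l$ exists, return $\{0\}$. The cost is $O(Kn)$ operations and a calculation of fixed dimension.

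### 2.2. An estimator under the quantile restriction

When the errors depend on the covariates, moments of the response no longer identify the levels. The quantile score does identify them, but it must be evaluated near the unknown vector $\boldsymbol\beta_k$. We therefore sum over all candidate vectors, using oscillating weights that make the false candidates cancel in expectation.

A *grid* is a product $\mathcal G=\prod_{j\le p}\Psi_j$ of nonempty subsets of $\mathbb R$ with the following properties. Each factor has at most $S$ points, these points are at least $1/(2\kappa)$ apart, and at most $H$ factors have more than one point. Let $\mathbb G$ be the collection of grids whose factors lie in $p^{-2}\mathbb Z\cap[-\kappa-1,\kappa+1]$ and whose first factor is a single point $u(\mathcal G)$. Set
$$W=\min\Big\{\log H,\Big(\frac n{\log H}\Big)^{1/4}\Big\},\qquad n_2=\Big\lfloor\frac n{\sqrt{\log W}}\Big\rfloor,\qquad n_1=\lfloor n/2\rfloor-n_2,$$
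$$\vartheta=\exp\{-n/(\log W)^{3/4}\},\qquad \psi(z)=e^{3\mathrm iz/W}\Big\{\frac{\sin(z/W)}{z/W}\Big\}^2 .$$

Within dataset $k$, write
$$\psi_i(\boldsymbol b)=\psi(y_{ik}-\boldsymbol x_{ik}^\intercal\boldsymbol b),\qquad \boldsymbol s_i(\boldsymbol b)=\boldsymbol x_{ik}\big(\mathbf 1\{y_{ik}<\boldsymbol x_{ik}^\intercal\boldsymbol b\}-\tau\big),$$
and define
$$Z_k(\mathcal G)=\operatorname{Re}\sum_{\boldsymbol b\in\mathcal G}\ \prod_{l=1}^{n_1}\psi_{2l-1}(\boldsymbol b)\overline{\psi_{2l}(\boldsymbol b)}\prod_{l=n_1+1}^{n_1+n_2}\big\{1-\boldsymbol s_{2l-1}(\boldsymbol b)^\intercal\boldsymbol s_{2l}(\boldsymbol b)\big\}. \tag{2.2}$$
The first product uses almost all the observations and localizes the sum. The second is an unbiased estimator of a polynomial in the mean score, in the spirit of Lepski et al. (1999). This polynomial is small unless the quantile restriction nearly holds at $\boldsymbol b$.

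> **Algorithm 1.**
>
> **Step 1.** For each $\mathcal G\in\mathbb G$, compute $\widehat A(\mathcal G)=\operatorname{ave}\{Z(\mathcal G);K\vartheta^2/p^2,\vartheta\}$.
>
> **Step 2.** Return $\widehat\Phi_1=\{u(\mathcal G):\widehat A(\mathcal G)\ge2\vartheta\}$.

Algorithm 1 is an exhaustive search. Its purpose is to show that the boundary (1.2) can be attained.

## 3. Theoretical results

Fix $S\ge2$, $\tau\in(0,1)$ and a constant $\kappa\ge\kappa_0(S,\tau)$. The lower limit on $\kappa$ only ensures that the model contains the examples used in the lower bounds. All observations are independent, and they are identically distributed within each dataset.

**C1.** The coordinates of $\boldsymbol x_{ik}$ are independent with a fixed, known, symmetric density that has variance one and support in $[-L,L]$. Also, $H+1\le p\le H^\kappa$.

**C2.** Each $\Phi_j\subset[-\kappa,\kappa]$ has at most $S$ points, which are at least $1/\kappa$ apart. At most $H$ of these sets have more than one point, and at most $\kappa H$ differ from $\{0\}$. Each level of the target covariate occurs in at least $K/\kappa$ datasets.

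**C3.** Given $\boldsymbol x_{ik}$, the error satisfies $P(\varepsilon_{ik}<0\mid\boldsymbol x_{ik})=\tau$ and has a density between $1/\kappa$ and $\kappa$ on $[-1/\kappa,1/\kappa]$. Moreover, $E\log(1+|\varepsilon_{ik}|)\le\kappa$.

**C4.** The error $\varepsilon_{ik}$ is independent of $\boldsymbol x_{ik}$.

Condition C2 places no restriction on how the partitions of different covariates are related. Condition C3 combines the usual local density assumption with a tail bound that allows Cauchy errors. The error laws are unknown and may vary with $k$.

Define
$$R_Q(K,n,\delta)=\inf_{\widehat\Phi_1}\sup P\{\operatorname{dist}(\widehat\Phi_1,\Phi_1)>\delta\},$$
where the supremum is over models satisfying C1–C3. Let $R_I$ be the same quantity under C1–C4.

### 3.1. Errors independent of the covariates

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all large $H$.*

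*(a) Assume C1–C4, $2S\le n\le H$, $0<\delta\le c$ and $0<\alpha<1$. If*
$$K\ge C\delta^{-2}(H/n)^{2S-1}\log(2/\alpha),$$
*then, with probability at least $1-\alpha$, the estimator of Section 2.1 has the correct number of levels and satisfies $\operatorname{dist}(\widehat\Phi_1,\Phi_1)\le\delta$.*

*(b) If $1\le n\le cH/\log H$ and $C\le K\le c(H/n)^{2S-1}$, then $R_I(K,n,1/3)\ge0.4$. This holds even when the errors have a known Gaussian law of fixed variance and all other coefficients are known to lie in $\{0,1\}$.*

At any small fixed accuracy, the two bounds agree up to constants. The proof of (b) hides the levels in the parity of $2S-1$ bits, a device from information-theoretic secrecy (Wyner, 1975). An entropy argument shows that a dataset reveals $O(n/H)$ about each bit, and these quantities multiply.

### 3.2. Errors satisfying only the quantile restriction

**Theorem 2.** *Let $H\to\infty$ and $n\log H/(2H)\to\gamma\in[0,\infty)$.*

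*(a) Assume C1–C3 and $n/\log H\to\infty$. For every fixed $\delta,\zeta>0$, if*
$$\log K\ge H\{(\log S-\gamma)_++\zeta\},$$
*then Algorithm 1 satisfies $\sup P\{\operatorname{dist}(\widehat\Phi_1,\Phi_1)>\delta\}\to0$.*

*(b) For every $\gamma_0>0$ there is $\delta_0>0$ with the following property. For every fixed $\zeta>0$, if*
$$\log K\le H\{\log S-\max(\gamma,\gamma_0)-\zeta\}, \tag{3.1}$$
*then $\liminf R_Q(K,n,\delta_0)\ge1/2$. This holds even when the target coefficient and the conditional error law are the same in all datasets.*

*(c) If the right side of (3.1) is halved, then (b) also holds under the additional restriction $E\varepsilon_{ik}^2\le\kappa$.*

Taking $\gamma_0=\gamma$ gives the exact exponent.

**Corollary 1.** *Let $n\sim2\gamma H/\log H$ with $0<\gamma<\log S$. For every sufficiently small fixed $\delta$, the least $K$ with $R_Q(K,n,\delta)\le1/4$ equals*
$$\exp\{H\log S-(n/2)\log H+o(H)\}.$$

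When $\gamma=0$ and $n/\log H\to\infty$, Theorem 2 gives the same exponent in the limit $\delta\to0$.

For a fixed $\gamma<\log S$, no polynomial number of datasets is enough to estimate even a common effect consistently. Yet an oracle that knew the memberships would have only $O(H)$ parameters to fit from $Kn$ observations. Thus separated levels and a total sample size far above the number of levels do not give a feasible estimator with oracle accuracy.

The reason is that unresolved heterogeneity acts like measurement error in the response, which is known to bias quantile regression (Hausman et al., 2021). As in deconvolution (Carroll and Hall, 1988; Fan, 1991), a high-frequency perturbation can move a quantile while remaining almost invisible. Here the convolving law is discrete and depends on the observed design, and this determines the exponent. We compute it by a second moment argument related to those of Han and Verdú (1993) and Reeves et al. (2019).

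### 3.3. What polynomially many datasets still provide

The *least squares version* of (2.1) for covariate $j$ takes $A_{kl}=1$, lets $B_{kl}$ be the fold average of $x_jy$, and sets $\lambda(\beta)=\beta$.

**Proposition 1.** *Assume C1 and C2, with the frequency requirement imposed on every covariate, and assume $E\varepsilon_{ik}^2\le\kappa$. Let $2S\le n\le H$, $0<\delta\le c$, $0<\alpha<1$ and*
$$K\ge C\delta^{-2}(H/n)^{2S-1}\log(2p/\alpha).$$
*With probability at least $1-\alpha$, the least squares version satisfies $\operatorname{dist}(\widehat\Phi_j,\Phi_j)\le\delta$ for all but at most $C\delta^{-2}$ indices $j$. If $E(\varepsilon_{ik}\mid\boldsymbol x_{ik})=0$, there are no exceptional indices.*

Proposition 1 and Theorem 2(c) separate mean regression from quantile regression. With the same design and the same variance bound, a conditional mean restriction needs polynomially many datasets, while a conditional quantile restriction needs exponentially many.

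## 4. Conclusion

Under C1–C3, the value of additional small datasets depends sharply on whether the errors may depend on the covariates. If they may not, a polynomial number of datasets is enough. If they may, the cost is exponential, with the exchange rate given by (1.2).

Several questions remain. The upper bounds use independent covariates, and the lower bounds use bounded ones. Theorem 2(a) does not cover $n=O(\log H)$. We have not shown that the factor $\delta^{-2}$ in Theorem 1(a) or the factor one half in Theorem 2(c) is sharp.

## Appendix A. Auxiliary lemmas

Under C1, $\omega$ is real, $|\omega(t)|<1$ for $t\ne0$, and $\omega(t)\to0$ as $|t|\to\infty$. Together with a Taylor expansion at zero, this gives
$$|\omega(t)|\le\exp\{-c\min(t^2,1)\},\qquad t\in\mathbb R. \tag{A.1}$$

**Lemma 1.** *If $Z_1,\dots,Z_K$ are independent and $EZ_k^2\le V$, then*
$$P\Big\{\Big|\operatorname{ave}(Z;V,\varrho)-K^{-1}\sum_kEZ_k\Big|>\varrho\Big\}\le2\exp\{-K\varrho^2/(14V)\}.$$

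**Proof.** Clipping changes each mean by at most $EZ_k^2/(2V/\varrho)\le\varrho/2$. The centered clipped variables have variance at most $V$ and absolute value at most $4V/\varrho$. Apply Bernstein's inequality with deviation $\varrho/2$. □

**Lemma 2.** *Let $\mu_r=\sum_{s\le S'}w_sz_s^r$ with $S'\le S$. Suppose that $|z_s|\le2\kappa$, that the $z_s$ are at least $1/(2\kappa)$ apart, and that $4^{-S}/\kappa\le w_s\le1$. There are constants $c_*,c,C$ such that, if $|\widehat\mu_r-\mu_r|\le\varrho\le c$ for all $r\le2S-1$, then Prony's method selects $l=S'$ and has exactly one root within $C\varrho$ of each $z_s$.*

**Proof.** The exact Hankel matrix is $\mathbf M_l=\mathbf V_l^\intercal\operatorname{diag}(w_s)\mathbf V_l$, where $\mathbf V_l=(z_s^r)_{s\le S',\,r<l}$. It is singular for $l>S'$. For $l=S'$, the Vandermonde determinant bounds its smallest eigenvalue below by a constant, which we call $2c_*$. Since $\|\widehat{\mathbf M}_l-\mathbf M_l\|_{\rm op}\le S\varrho$, the selected order is $S'$.

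The coefficients of $\prod_s(z-z_s)$ solve the exact linear system, so the computed coefficients differ from them by $O(\varrho)$. On a circle of radius $C\varrho$ about $z_s$, this polynomial has modulus at least a constant multiple of $C\varrho$. For large $C$, Rouché's theorem gives exactly one computed root in each circle. □

The next lemma bounds the number of grid points that can correlate with an arbitrary response.

**Lemma 3.** *There is a constant $C_0$ such that the following holds for all large $H$. Let $\boldsymbol x$ satisfy C1, and let $F$ be any complex random variable on the same probability space with $|F|\le1$. For every grid $\mathcal G$,*
$$\sum_{\boldsymbol b\in\mathcal G}\big|E\,Fe^{-\mathrm it\boldsymbol x^\intercal\boldsymbol b}\big|^q\le2\qquad\text{whenever }\ q\min(t^2,1)\ge C_0\log H .$$

**Proof.** By conditioning, we may assume that $F$ is a function of $\boldsymbol x$. For coordinate $j$, the functions $e_\phi(x)=e^{\mathrm it\phi x}$, $\phi\in\Psi_j$, are unit vectors in $L^2$. By (A.1), their pairwise inner products have modulus at most $\rho=\exp\{-c\min(t^2,1)\}$.

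For a unit vector $f$ and $\phi\ne\phi'$, we have $|\langle f,e_\phi\rangle|^2+|\langle f,e_{\phi'}\rangle|^2\le1+\rho$. Hence all but the largest of these squared inner products are at most $(1+\rho)/2$. The operator $T_jf=(\langle f,e_\phi\rangle)_{\phi\in\Psi_j}$ therefore satisfies
$$\|T_j\|_{L^2\to\ell^q}^q\le1+S\exp\{-c'q\min(t^2,1)\},$$
and its norm is one when $\Psi_j$ is a singleton.

For $q\ge2$ these bounds multiply under tensor products, by a standard argument (Beckner, 1975). Indeed, Minkowski's inequality gives
$$\begin{aligned}\sum_{b_1,b_2}|(T_1\otimes T_2)F|^q&\le\|T_2\|^q\sum_{b_1}\big\{E_{x_2}|T_1F(b_1,x_2)|^2\big\}^{q/2}\\&\le\|T_2\|^q\Big[E_{x_2}\Big\{\sum_{b_1}|T_1F(b_1,x_2)|^q\Big\}^{2/q}\Big]^{q/2}\le\|T_1\|^q\|T_2\|^q\|F\|_{L^2}^q .\end{aligned}$$
By induction, the sum in the lemma is at most $(1+SH^{-c'C_0})^H$. Take $C_0=2/c'$. □

## Appendix B. Proof of Theorem 1

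**Proof of (a).** Put $z_k=E_ke^{\mathrm ity}$. Condition C2 gives $\|\boldsymbol\beta_k\|\le\kappa^{3/2}\sqrt H$. By the logarithmic moment bound,
$$|1-z_k|\le t\|\boldsymbol\beta_k\|+E_k\min(2,t|\varepsilon|)\le1/2$$
for large $H$.

By C1 and C4, $x_1$ is independent of $y-x_1\beta_{k1}$. Consequently,
$$E_k\{x_1e^{\mathrm ity}/(\mathrm it)\}=z_k\lambda(\beta_{k1}).$$
The folds are independent and exactly $S$ of them are conjugated, so
$$EZ_k^{(r)}=|z_k|^{2S}\lambda(\beta_{k1})^r .$$

We have $\lambda(0)=0$, and $\lambda'(\beta)=-(\log\omega)''(t\beta)$ lies in $[1/2,2]$ on $[-\kappa,\kappa]$ for large $H$. Thus the numbers $K^{-1}\sum_kEZ_k^{(r)}$ are the moments of a measure that satisfies the hypotheses of Lemma 2.

Finally, $|A_{kl}|\le1$ and
$$E|B_{kl}|^2\le\lambda(\beta_{k1})^2+\frac1{t^2\lfloor n/(2S)\rfloor}\le\frac{CH}n .$$
Hence $E(Z_k^{(r)})^2\le C(H/n)^{2S-1}$. Apply Lemma 1 to each of the $2S$ moments, and then apply Lemma 2. □

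The lower bound uses a bound on what one block of covariates reveals about one bit. Let $\boldsymbol X_0,\boldsymbol X_1,\ldots\in\mathbb R^n$ be independent design columns, let $b_0,b_1,\dots$ be independent uniform bits, and let $\boldsymbol e\sim N(\boldsymbol 0,\mathbf I_n)$. Write $\mathbf X$ for the collection of columns, and put
$$\boldsymbol Y=\sum_{j=0}^{h}b_j\boldsymbol X_j+\boldsymbol e,\qquad \Theta=E\{(-1)^{b_0}\mid\mathbf X,\boldsymbol Y\},\qquad v(\boldsymbol u)=E(\Theta^2\mid\boldsymbol X_0=\boldsymbol u).$$

**Lemma 4.** *If $h$ is large and $n\log h\le ch$, then $v(\boldsymbol u)\le Cn/h$ for every $\boldsymbol u\in[-L,L]^n$.*

**Proof.** We first bound the average of $v$. Let $\mathcal E(r)$ be the differential entropy of $\boldsymbol Y_r=\sum_{j=1}^rb_j\boldsymbol X_j+\boldsymbol e$ given $\mathbf X$. The increment
$$\mathcal E(r+1)-\mathcal E(r)=I(b_1;\boldsymbol Y_{r+1}\mid\mathbf X)$$
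is nonincreasing in $r$, by the data processing inequality. With $h_0=\lfloor h/2\rfloor$, Pinsker's inequality yields
$$\tfrac12E\Theta^2\le\mathcal E(h+1)-\mathcal E(h)\le\frac{\mathcal E(h)-\mathcal E(h_0)}{h-h_0}. \tag{B.1}$$
The Gaussian maximum entropy bound gives $\mathcal E(h)\le(n/2)\log\{2\pi e(1+h)\}$.

Let $f_r$ be the density of $\boldsymbol Y_r$ given $\mathbf X$. By Jensen's inequality, $\mathcal E(h_0)\ge-\log E\int f_{h_0}^2$. Let $D\sim\operatorname{Bin}(h_0,1/2)$ be the Hamming distance between two independent bit vectors. Fourier inversion and (A.1) give
$$E\int f_{h_0}^2=E\Big\{\frac1{2\pi}\int e^{-t^2}\omega(t)^D\,dt\Big\}^n\le E\Big(\frac C{\sqrt{1+D}}\Big)^n\le C^n\big(h_0^{-n/2}+e^{-h_0/8}\big).$$
The last step uses $P(D<h_0/4)\le e^{-h_0/8}$. When $n\log h\le ch$, the term $h_0^{-n/2}$ dominates. Hence $\mathcal E(h)-\mathcal E(h_0)\le Cn$, and (B.1) gives $Ev(\boldsymbol X_0)\le Cn/h$.

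We next pass from the average to every $\boldsymbol u$. Put $f=f_h$ and $f^{\boldsymbol u}=f(\cdot-\boldsymbol u)$. Then
$$v(\boldsymbol u)=\frac12E\int\frac{(f-f^{\boldsymbol u})^2}{f+f^{\boldsymbol u}},\qquad \frac12\mathcal D(\boldsymbol u)\le v(\boldsymbol u)\le\mathcal D(\boldsymbol u),$$
where $\mathcal D(\boldsymbol u)=E\int(\sqrt f-\sqrt{f^{\boldsymbol u}})^2$.

By Plancherel's theorem, $\mathcal D(\boldsymbol u)=2\int(1-\cos\boldsymbol\xi^\intercal\boldsymbol u)\,d\nu(\boldsymbol\xi)$, where $\nu$ has density $(2\pi)^{-n}E|\widehat{\sqrt f}|^2$. Changing the sign of a row of $\mathbf X$ preserves its law, so $\nu$ is invariant under coordinatewise sign changes. Averaging over these signs gives, for $\boldsymbol u\in[-L,L]^n$,
$$\mathcal D(\boldsymbol u)\le2\int\min(2,L^2\|\boldsymbol\xi\|^2/2)\,d\nu .$$
On the other hand, (A.1) gives
$$E\mathcal D(\boldsymbol X_0)=2\int\Big\{1-\prod_i\omega(\xi_i)\Big\}d\nu\ge c\int\min(1,\|\boldsymbol\xi\|^2)\,d\nu .$$
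Therefore $v(\boldsymbol u)\le CEv(\boldsymbol X_0)\le Cn/h$. □

**Proof of (b).** Let $m=2S-1$ and $h=\lfloor(H-1)/m\rfloor$. Choose disjoint sets $J_1,\dots,J_m$ of $h$ covariates each, none containing the first covariate.

Under hypothesis $a\in\{0,1\}$, generate the coefficients independently for each dataset as follows. Coefficients in $\bigcup_lJ_l$ are independent uniform bits. The first coefficient is $b^{(1)}+\dots+b^{(m)}$, where these bits are uniform subject to their sum having parity $a$. All other coefficients are zero.

The two possible level sets are $\{0,2,\dots,2S-2\}$ and $\{1,3,\dots,2S-1\}$, which are at Hausdorff distance one. Every level has probability at least $4^{1-S}$. For $K\ge C$, Condition C2 therefore holds, with all $S$ levels present, with probability at least $0.95$.

Let the error be a sum of $m$ independent standard normal variables, shifted by a known constant to have $\tau$-quantile zero. Give the statistician the design and the $m$ vectors
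$$\boldsymbol Y^{(l)}=b^{(l)}\boldsymbol X_1+\sum_{j\in J_l}\beta_j\boldsymbol X_j+\boldsymbol e^{(l)},$$
whose sum determines the response. Denote the law of this enlarged dataset by $P_a$, and let $\bar P=(P_0+P_1)/2$.

Under $\bar P$, the pairs $(b^{(l)},\boldsymbol Y^{(l)})$ are independent given the design. Let $\Theta_l$ be the posterior mean of $(-1)^{b^{(l)}}$ under $\bar P$. Bayes' formula gives
$$\frac{dP_a}{d\bar P}=1+(-1)^a\prod_{l=1}^m\Theta_l .$$
The $\Theta_l$ are independent given $\boldsymbol X_1$. By Lemma 4,
$$\chi^2(P_a\|\bar P)=E\,v(\boldsymbol X_1)^m\le C(n/H)^m .$$

It follows that
$$\operatorname{TV}(P_0^{\otimes K},P_1^{\otimes K})\le\big[\{1+C(n/H)^m\}^K-1\big]^{1/2}\le0.1$$
when $K\le c(H/n)^m$. An estimate within $1/3$ of the level set identifies $a$. Hence $R_I(K,n,1/3)\ge(1-0.1)/2-0.05=0.4$. □

## Appendix C. Proof of Theorem 2

Throughout this appendix $n=O(H/\log H)$, so $(C\log H)^{Cn}=e^{o(H)}$.

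### C.1. Proof of (a)

Since $n/\log H\to\infty$, we have $W\to\infty$. Put
$$q=\lceil C_0W^2\log H\rceil,\qquad N=2n_1-q .$$
Then $q=o(n)$, $n_2=o(n)$ and $N=n\{1-o(1)\}$. All bounds below are uniform over datasets and grids. For a generic observation, write $\psi_{\boldsymbol b}=\psi(y-\boldsymbol x^\intercal\boldsymbol b)$.

*Step 1: two sums over the grid.* Let $T$ be a sum of two independent uniform variables on $[-1/W,1/W]$. Then
$$|\psi(z)|=Ee^{\mathrm iTz},\qquad \psi(z)=Ee^{\mathrm i(T+3/W)z}.$$
The frequency $T+3/W$ lies in $[1/W,5/W]$. Jensen's inequality and Lemma 3 show that, for every random variable $F$ with $|F|\le1$,
$$\sum_{\boldsymbol b\in\mathcal G}|E_kF\psi_{\boldsymbol b}|^q\le2 . \tag{C.1}$$

Let $t_0=(C_0\log H/N)^{1/2}$, which is at most one for large $H$. The density of $T$ is at most $W/2$, so
$$E_k|\psi_{\boldsymbol b}|\le Wt_0+E_T\big[\mathbf 1\{|T|\ge t_0\}\,|E_ke^{\mathrm iT(y-\boldsymbol x^\intercal\boldsymbol b)}|\big].$$
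Apply Lemma 3 with exponent $N$, and use $|\mathcal G|\le S^H$. This gives
$$\sum_{\boldsymbol b\in\mathcal G}(E_k|\psi_{\boldsymbol b}|)^N\le2^N\{S^H(Wt_0)^N+2\}\le\exp\{H(\log S-\gamma)_++o(H)\}. \tag{C.2}$$
The last inequality follows from
$$N\log(Wt_0)=-\frac N2\log H+\frac N2\log\frac HN+O(N\log\log H)=-\gamma H+o(H).$$

*Step 2: the second moment.* The second product in (2.2) has absolute value at most $(1+pL^2)^{n_2}$. This is $e^{o(H)}$, because $n_2=o(n)$ and $\log p\le\kappa\log H$. The two products use independent observations. Therefore
$$EZ_k(\mathcal G)^2\le e^{o(H)}\sum_{\boldsymbol b,\boldsymbol b'}|E_k\psi_{\boldsymbol b}\overline{\psi_{\boldsymbol b'}}|^{2n_1}\le e^{o(H)}\sum_{\boldsymbol b'}(E_k|\psi_{\boldsymbol b'}|)^N\sum_{\boldsymbol b}|E_k\psi_{\boldsymbol b}\overline{\psi_{\boldsymbol b'}}|^q .$$
By (C.1) with $F=\overline{\psi_{\boldsymbol b'}}$, followed by (C.2),
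$$EZ_k(\mathcal G)^2\le\exp\{H(\log S-\gamma)_++o(H)\}.$$

Since $\vartheta=e^{-o(H)}$, this bound is eventually at most $K\vartheta^2/p^2$. Put $A(\mathcal G)=K^{-1}\sum_kEZ_k(\mathcal G)$. As $\log|\mathbb G|\le Cp\log p$, Lemma 1 gives
$$P\Big\{\max_{\mathcal G\in\mathbb G}|\widehat A(\mathcal G)-A(\mathcal G)|>\vartheta\Big\}\le2\exp(Cp\log p-p^2/14)\to0 . \tag{C.3}$$

*Step 3: false levels.* Let $\bar{\boldsymbol s}_k(\boldsymbol b)=E_k\boldsymbol s_1(\boldsymbol b)$. The covariates are orthonormal in $L^2$, so Bessel's inequality gives $\|\bar{\boldsymbol s}_k(\boldsymbol b)\|\le1$. By independence,
$$EZ_k(\mathcal G)=\sum_{\boldsymbol b\in\mathcal G}|E_k\psi_{\boldsymbol b}|^{2n_1}\{1-\|\bar{\boldsymbol s}_k(\boldsymbol b)\|^2\}^{n_2}, \tag{C.4}$$
and every term is nonnegative.

We may assume that $\delta\le1$. Suppose that $\boldsymbol v=\boldsymbol b-\boldsymbol\beta_k$ has norm at least $\delta$, and put $U=\boldsymbol x^\intercal\boldsymbol v/\|\boldsymbol v\|$. Condition C3 gives
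$$\|\bar{\boldsymbol s}_k(\boldsymbol b)\|\ge\frac{\boldsymbol v^\intercal\bar{\boldsymbol s}_k(\boldsymbol b)}{\|\boldsymbol v\|}\ge\kappa^{-1}E\{|U|\min(\delta|U|,1/\kappa)\}\ge c\delta .$$
Here we used $P(|U|\ge1/2)\ge c$, which follows from $EU^2=1$ and $EU^4\le C$.

If $u(\mathcal G)$ is more than $\delta$ from every point of $\Phi_1$, this bound applies to all $k$ and all $\boldsymbol b\in\mathcal G$. Since $2n_1\ge q$, equations (C.1) and (C.4) yield
$$A(\mathcal G)\le2\exp(-c\delta^2n_2)=o(\vartheta). \tag{C.5}$$

*Step 4: true levels.* Fix $\phi\in\Phi_1$. Round every factor of $\{\phi\}\times\prod_{j\ge2}\Phi_j$ to $p^{-2}\mathbb Z$. For large $H$, the result is a grid $\mathcal G_\phi\in\mathbb G$. If $\beta_{k1}=\phi$, this grid contains a point $\boldsymbol b$ with $|\boldsymbol x^\intercal(\boldsymbol b-\boldsymbol\beta_k)|\le L/p$ almost surely.

At this point, C3 and Bessel's inequality give $\|\bar{\boldsymbol s}_k(\boldsymbol b)\|\le\kappa L/p$. Also, $|1-\psi(z)|\le\min(2,5|z|/W)$ and $P_k(|\varepsilon|>\sqrt W)\le2\kappa/\log W$. Hence $|1-E_k\psi_{\boldsymbol b}|\le C/\log W$. Keeping only this term of (C.4), we obtain
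$$A(\mathcal G_\phi)\ge(2\kappa)^{-1}\exp(-Cn/\log W)\ge3\vartheta \tag{C.6}$$
for large $H$.

Outside the event in (C.3), the bound (C.6) shows that the output contains the rounded value of every true level. By (C.5), it contains no point farther than $\delta$ from $\Phi_1$. □

### C.2. Proof of (b) and (c)

Constants in this subsection may depend on $\gamma_0$. Choose $\rho\in(0,1)$ with $\log(1+S\rho)\le\gamma_0$. Then choose $\Omega>0$ such that $|\omega(t)|\le\rho$ for $|t|\ge\Omega$.

*Step 1: two models.* Let $f_*$ be the density proportional to $(1+z^4)^{-1}$, and let $f_c$ be the Cauchy density with scale $\sqrt H$. Put
$$f_0=(1-\eta)f_*+\eta f_c,$$
where $\eta=1/\log H$ for (b) and $\eta=0$ for (c). Let $F_0$ be its distribution function. Its $\tau$-quantile $z_\tau$ stays bounded as $H\to\infty$. Define
$$\Gamma(z)=\cos\{(\Omega+4)z\}\Big(\frac{\sin z}z\Big)^4,\qquad g(z\mid x_1)=-\{F_0(z_\tau+\theta x_1)-\tau\}\,\Gamma'(z-z_\tau-\theta x_1).$$

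The Fourier transform of $g(\cdot\mid x_1)$ is supported in $\{\Omega\le|t|\le\Omega+8\}$. Since $|\Gamma'(z)|\le C/(1+z^4)$ and $|x_1|\le L$, we can fix $\theta\in(0,1/L]$, independently of $H$, so that $|g|\le f_*/4$. Then $f_1=f_0+g$ is a conditional density. For large $H$ and $a=0,1$,
$$f_*/4+\eta f_c\le f_a\le2f_*+\eta f_c . \tag{C.7}$$
Because $\Gamma(0)=1$, the $\tau$-quantile of $f_1(\cdot\mid x_1)$ is $z_\tau+\theta x_1$.

Let $J=\{2,\dots,H+1\}$. Independently for each dataset, draw $\boldsymbol b$ uniformly from
$$\{-(S-1)/2,\,-(S-3)/2,\dots,(S-1)/2\}^J .$$
Under hypothesis $a$, set
$$y=\boldsymbol x_J^\intercal\boldsymbol b+z-z_\tau,\qquad z\mid\boldsymbol x\sim f_a(\cdot\mid x_1).$$
This is model (1.1) with common first coefficient $a\theta$ and error $z-z_\tau-a\theta x_1$.

Condition C2 holds for every draw. By (C.7), Condition C3 holds with a constant depending only on $\tau$, because the Cauchy component contributes $O(\eta\log H)$ to the logarithmic moment. When $\eta=0$, the second moment is bounded as well. From now on we add the known constant $z_\tau$ to the response.

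*Step 2: a weighted second moment.* Let $P_a$ be the law of one dataset, averaged over $\boldsymbol b$. Its conditional density given the design is
$$p_a(\boldsymbol y\mid\mathbf X)=E_{\boldsymbol b}\prod_{i=1}^nf_a(y_i-\boldsymbol x_{iJ}^\intercal\boldsymbol b\mid x_{i1}).$$
Put $w(y)=1/f_c(y)=\pi\sqrt H(1+y^2/H)$ and
$$\Lambda=E_{\mathbf X}\int(p_1-p_0)^2\prod_iw(y_i)\,d\boldsymbol y .$$
We will show that
$$\Lambda\le\exp[-H\{\log S-\max(\gamma,\gamma_0)\}+o(H)]. \tag{C.8}$$

Let $\boldsymbol b'$ be an independent copy of $\boldsymbol b$, and let $D$ be their Hamming distance. For a single covariate vector, put $u=\boldsymbol x_J^\intercal\boldsymbol b$ and $u'=\boldsymbol x_J^\intercal\boldsymbol b'$. Expanding the square gives
$$\Lambda=E_{\boldsymbol b,\boldsymbol b'}(k_{00}^n-k_{10}^n-k_{01}^n+k_{11}^n), \tag{C.9}$$
where
$$k_{aa'}=E_{\boldsymbol x}\int f_a(y-u\mid x_1)f_{a'}(y-u'\mid x_1)\,w(y)\,dy\ \ge0 .$$

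*Step 3: the size of $k_{aa'}$.* The Cauchy density satisfies
$$\frac1{2(1+u^2/H)}\le\frac{f_c(y-u)}{f_c(y)}\le2(1+u^2/H). \tag{C.10}$$
Insert the upper bound (C.7) into $k_{aa'}$. By (C.10) and $E_{\boldsymbol x}u^2,E_{\boldsymbol x}u'^2\le S^2H$, the terms containing $f_c$ contribute at most $C$. For the remaining term, use
$$w(u+z)\le C\sqrt H(1+u^2/H)(1+z^2),\qquad \int(1+z^2)f_*(z)f_*(z+s)\,dz\le\frac C{1+s^2}.$$
It follows that
$$k_{aa'}\le C+C\sqrt H\,E_{\boldsymbol x}\frac{1+u^2/H}{1+(u-u')^2}\le C\sqrt H . \tag{C.11}$$

Nonzero coordinates of $\boldsymbol b-\boldsymbol b'$ have absolute value at least one. For $D\ge1$, (A.1) therefore gives
$$E_{\boldsymbol x}\frac1{1+(u-u')^2}=\frac12\int e^{-|t|}\prod_{j\in J}\omega\{t(b_j-b_j')\}\,dt\le\frac C{\sqrt D}.$$
By Hoeffding's inequality, the event $|u|>\sqrt H\log H$ contributes at most $CHe^{-c\log^2H}$ to the expectation in (C.11). Consequently,
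$$k_{aa'}\le C\log^3H\qquad\text{if }D\ge H/\log^2H . \tag{C.12}$$

*Step 4: cancellation.* We have
$$k_{1a'}-k_{0a'}=E_{\boldsymbol x}\int g(z\mid x_1)\,w(u+z)\,f_{a'}(z+u-u'\mid x_1)\,dz .$$
Expand $w(u+z)$ in monomials $u^rz^s$ with $r+s\le2$. Their coefficients are $O(\sqrt H)$. The function $g_s(z)=z^sg(z\mid x_1)$ is integrable, and its Fourier transform is bounded and supported in $\{\Omega\le|t|\le\Omega+8\}$.

Conditionally on $x_1$, each monomial therefore contributes its coefficient times
$$\frac1{2\pi}\int\widehat g_s(t)\,\widehat f_{a'}(-t)\,E_{\boldsymbol x_J}\{u^re^{\mathrm it(u-u')}\}\,dt .$$
Expand $u^r$ into at most $H^2$ terms, each involving at most two covariates. Every other covariate with $b_j\ne b'_j$ supplies a factor of modulus at most $\rho$. Thus
$$|k_{1a'}-k_{0a'}|\le CH^3\rho^{D}. \tag{C.13}$$

*Step 5: proof of (C.8).* The event $D<H/\log^2H$ has probability $S^{-H}e^{o(H)}$. By (C.11), its contribution to (C.9) is at most
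$$S^{-H}e^{o(H)}(C\sqrt H)^n=S^{-H}e^{\gamma H+o(H)}.$$
For the other pairs, (C.12) and (C.13) bound the contribution by
$$2n(C\log^3H)^{n-1}CH^3E\rho^D\le e^{o(H)}S^{-H}\{1+(S-1)\rho\}^H\le S^{-H}e^{\gamma_0H+o(H)} .$$
This proves (C.8).

*Step 6: testing.* Consider (b) first. The coordinates of $\boldsymbol b$ are independent and centered, so $E_{\boldsymbol b}(\boldsymbol x_{iJ}^\intercal\boldsymbol b)^2\le S^2L^2H$ for every design. By (C.10) and Jensen's inequality,
$$p_0(\boldsymbol y\mid\mathbf X)\ge\Big(\frac\eta2\Big)^n\prod_if_c(y_i)\;E_{\boldsymbol b}\prod_i\frac1{1+(\boldsymbol x_{iJ}^\intercal\boldsymbol b)^2/H}\ge(c\eta)^n\prod_if_c(y_i).$$
Hence $\chi^2(P_1\|P_0)\le(C\log H)^n\Lambda=e^{o(H)}\Lambda$. Under (3.1), $K\chi^2(P_1\|P_0)\to0$, and so $\operatorname{TV}(P_0^{\otimes K},P_1^{\otimes K})\to0$.

For (c), the Cauchy–Schwarz inequality gives $\operatorname{TV}(P_0,P_1)\le\sqrt\Lambda/2$. Thus $\operatorname{TV}(P_0^{\otimes K},P_1^{\otimes K})\le K\sqrt\Lambda/2$, which tends to zero under the halved bound on $\log K$.

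In both cases, an estimate within $\delta_0=\theta/3$ of $\Phi_1=\{a\theta\}$ identifies $a$. The worst-case error probability is therefore at least $1/2-o(1)$. □

## Appendix D. Proof of Proposition 1

Let $\boldsymbol v_k=E_k(\boldsymbol x\varepsilon)$. Bessel's inequality gives $\|\boldsymbol v_k\|^2\le\kappa$. For covariate $j$, the least squares version satisfies $EZ_k^{(r)}=(\beta_{kj}+v_{kj})^r$. Since $E_kx_j^2y^2\le CH$, it also satisfies $E(Z_k^{(r)})^2\le C(H/n)^{2S-1}$.

By Lemma 1, with probability at least $1-\alpha$, all $2Sp$ clipped means are within $\varrho=c\delta$ of their targets. On this event,
$$\Big|\widehat\mu_r-\frac1K\sum_k\beta_{kj}^r\Big|\le\varrho+C\Big(\frac1K\sum_kv_{kj}^2\Big)^{1/2}.$$
The sum over $j$ of $K^{-1}\sum_kv_{kj}^2$ is at most $\kappa$. Hence the last term exceeds $\varrho$ for at most $C\delta^{-2}$ indices, and Lemma 2 applies to all the others. If $E(\varepsilon\mid\boldsymbol x)=0$, every $\boldsymbol v_k$ is zero. □
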